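# Sharpening Self-Normalized Segmentation via Irrelevant Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a time series of fixed dimension, the self-normalized segmentation method SNCP of Zhao, Jiang and Shao locates a mean change of size $\delta$ with error $O_p(\sqrt n/\delta)$, whereas the optimal order is $\delta^{-2}$. We ask how coordinates that never change affect this error, and find that they reduce it. When the dimension $d$ diverges and is at most a small multiple of $n\delta^2$, the error is $O_p(\delta^{-1}\sqrt{n/d})$, which is optimal at the upper end of this range. For the single change-point estimator we prove a matching lower bound. In particular, SNCP becomes rate optimal for a non-Gaussian, temporally dependent series once enough simulated white noise is appended to it. For independent Gaussian data we also find the exact value of $n\delta^2/d$ at which the single change-point estimator loses consistency. The proofs represent the statistic as a minimal Dirichlet energy under $d$ random constraints.

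*Keywords*: Change-point localization; Growing dimension; Implicit regularization; Phase transition; Self-normalization; Temporal dependence

## 1 Introduction

Inference on changes in the mean of a time series usually involves the long-run covariance matrix, which is hard to estimate while the changes are unknown. Self-normalization (SN) replaces it with a random matrix built from partial sums. Shao and Zhang (2010) used this idea for change-point testing, and Zhao et al. (2022) combined it with nested local windows to obtain the segmentation method SNCP. In fixed dimension they bound the localization error by $O_p(\sqrt n/\delta)$. To reach the optimal order $\delta^{-2}$ (Bai, 1994; Verzelen et al., 2023), they add a second stage that does not use SN.

Zhao et al. (2022, Section 4.2) also run an experiment in which the dimension $d$ increases while the size of the change is held fixed. After a rotation, this amounts to appending coordinates that contain only noise. They expect estimation to become harder, but observe little loss in two of their three models. In this paper we ask what such coordinates do to the localization error.

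The answer is that they help until $d$ is of order $n\delta^2$. The error is of order
$$r_n=\frac1\delta\sqrt{\frac nd},$$
which falls from $\sqrt n/\delta$ to $\delta^{-2}$ as $d$ grows to this order. A further increase of $d$ by a constant factor can destroy consistency.

The gain comes from the matrix inverse in the statistic. Inverting the self-normalizer regresses the partial sums of an informative coordinate on those of all other coordinates. The regression absorbs roughly the $d$ lowest frequencies. The slow fluctuations that would otherwise displace the maximizer are removed, and only those on the time scale $n/d$ remain.

To our knowledge, the localization error of this statistic has not been studied in growing dimension. Sun et al. (2024) treat SNCP as a fixed-dimensional method. In high dimension they switch to the U-statistic of Wang et al. (2022), whose self-normalizer is a scalar, and Zhang et al. (2022) bound the error of the maximizer of that statistic. Wang and Shao (2023) date a break without SN, and Li and Xu (2026) use a ridge-regularized covariance matrix for independent data.

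The mechanism has precedents elsewhere. Phillips (1998) showed that many independent Brownian regressors can reproduce a given Brownian path, and Kobak et al. (2020) showed that noise predictors act as a ridge penalty. Our Lemma S.1(c) is an estimate of the kind known for random sections of ellipsoids (Hinrichs et al., 2021). The main new step is Lemma S.3, which shows that the minimizer of the energy does not concentrate near the ends of the two half-windows.

Section 2 treats a single change-point, Section 3 treats SNCP, and Section 4 concludes. All proofs are in the supplementary material. We write $(s,k]=\{s+1,\dots,k\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the spectral norm.

## 2 Single Change-point Estimation

### 2.1 The SN-based estimation procedure

We observe $Y_t=\mu_t+\xi_t\in\mathbb R^d$ for $t=1,\dots,n$. The mean is $\mu_t=\theta_i$ on the segment $(k_{i-1},k_i]$, where $0=k_0<\dots<k_{m_o+1}=n$. The number $m_o\ge1$ is fixed, and $k_i/n\to\tau_i$ with $0=\tau_0<\dots<\tau_{m_o+1}=1$.

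A *window* $W=(s,k,e)$ has *split* $k$ and *sides* $(s,k]$ and $(k,e]$. Their lengths are $a$ and $b$, and $L=a+b$. For $t$ in a side $I$ with sample mean $\bar Y_I$, let $B_t=\sum_{i\in I,\,i\le t}(Y_i-\bar Y_I)$. Define
$$D_W=\frac{ab}{L^{3/2}}\big(\bar Y_{(s,k]}-\bar Y_{(k,e]}\big),\qquad V_W=\frac1{L^2}\sum_{t=s+1}^eB_tB_t^\top,\qquad T_W=D_W^\top V_W^{-1}D_W .$$
This is the statistic $T_n^*(s+1,k,e)$ of Zhao et al. (2022) for the mean. If $V_W$ is singular, we read $T_W$ as $\sup_\alpha(2\alpha^\top D_W-\alpha^\top V_W\alpha)$. The single change-point estimator is
$$\widehat k=\arg\max_{1\le k<n}T_{(0,k,n)} .$$

### 2.2 Assumptions and theoretical results

The statistic is invariant under invertible affine maps of $\mathbb R^d$. The following assumptions therefore need only hold after some such map, which may be unknown and may depend on $n$. Let $\Lambda\ge1$ be a constant.

**Assumption 2.1.** For a fixed $p$, the last $d-p$ coordinates of $\mu_t$ vanish, and $\xi_t=(X_t,Z_t)\in\mathbb R^p\times\mathbb R^{d-p}$ satisfies the following.

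(i) $\{X_t\}$ is a fixed, centered, fourth-order stationary sequence with absolutely summable fourth-order cumulants.

(ii) $\{Z_t\}$ is a centered stationary Gaussian sequence, independent of $\{X_t\}$, with $\sum_j|j|^{1/2}\|\mathrm{Cov}(Z_j,Z_0)\|_{\rm op}\le\Lambda$.

(iii) The covariance matrix of $(\xi_1,\dots,\xi_n)$ has all eigenvalues in $[\Lambda^{-1},\Lambda]$.

**Assumption 2.2.** We have $d\to\infty$. The change size $\delta=\min_i|\theta_{i+1}-\theta_i|$ lies in $(0,\Lambda]$, and $\max_i|\theta_{i+1}-\theta_i|\le\Lambda\delta$.

Assumption 2.1 holds for i.i.d. Gaussian noise with any nonsingular covariance matrix and any directions of change: whiten the data and rotate the changes into the first $p=m_o$ coordinates. For the same reason it holds for the VAR(1) noise in models (M1)–(M3) of Zhao et al. (2022). Section 3.3 gives a non-Gaussian example.

**Theorem 2.1.** *Let $m_o=1$ and suppose Assumptions 2.1 and 2.2 hold.*

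*(i) There is a constant $c_0>0$ such that, if $d\le c_0n\delta^2$, then $|\widehat k-k_1|=O_p(r_n)$.*

*(ii) If $p=1$ and $d=o(n\delta^2)$, there is $q_0>0$ such that every sequence $\iota_n=o(r_n)$ satisfies*
$$\liminf_{n\to\infty}\mathbb P(|\widehat k-k_1|>\iota_n)\ge q_0 .$$

Part (ii) shows that $r_n$ is the exact order of the error. For fixed $\delta$ and $d\asymp n^\alpha$ with $0<\alpha<1$, this order is $n^{(1-\alpha)/2}$. When $d$ is a small fixed multiple of $n\delta^2$, part (i) gives the optimal order $\delta^{-2}$, with no logarithmic loss.

### 2.3 The critical dimension

**Assumption 2.3.** We have $m_o=1$, and after an affine map the $\xi_t$ are i.i.d. $N(0,I_d)$. With $\delta=|\theta_2-\theta_1|$, we have $d/\log n\to\infty$, $d/n\to0$ and $n\delta^2/d\to\gamma\in[0,\infty)$.

Let $\Delta_W=|\bar\mu_{(s,k]}-\bar\mu_{(k,e]}|$ and $S_W=\sum_I\sum_{t\in I}|\mu_t-\bar\mu_I|^2$, where $I$ runs over the two sides.

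**Theorem 2.2.** *Suppose Assumption 2.3 holds.*

*(i) For each $\eta'>0$, uniformly over windows with $\min(a,b)\ge\eta'n$,*
$$\frac{T_W}{4d^2}=\frac{ab}{L^2}+\frac{a^2b^2}{L^3}\,\frac{\Delta_W^2}{d+S_W}+o_p(1).\tag{1}$$

*(ii) Put $\tau=\min(\tau_1,1-\tau_1)$ and*
$$\gamma_*=\begin{cases}\dfrac{1-\tau}{4\tau^2},&\tau\le1/3,\\[2mm] \dfrac{1-2\tau}{\tau(1-\tau)},&1/3\le\tau\le1/2.\end{cases}$$
*If $\gamma>\gamma_*$, then $\widehat k/n\to\tau_1$ in probability. If $\gamma<\gamma_*$, then $\mathbb P(|\widehat k/n-\tau_1|>c)\to1$ for some $c>0$.*

The first term of (1) comes from the noise and favors balanced windows. It is this term that eventually overwhelms the signal. For example, when $\tau_1=1/4$ the transition occurs at $d\sim n\delta^2/3$.

## 3 Multiple Change-point Estimation

### 3.1 The nested local-window segmentation algorithm

Fix $\epsilon\in(0,1/2)$ and a threshold $K_n$, and put $h=\lfloor n\epsilon\rfloor$. On a subsample $(s_0,e_0]$, SNCP maximizes $T_W$ over all windows $(k-j_1h,k,k+j_2h)$ with integers $j_1,j_2\ge1$ that lie in the subsample. It stops if there is no such window or if the maximum is at most $K_n$. Otherwise it records the maximizing split $k$ and recurses on $(s_0,k]$ and $(k,e_0]$. Started from $(0,n]$, it returns $\widehat k_1<\dots<\widehat k_{\widehat m}$.

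### 3.2 Assumptions and theoretical results

**Assumption 3.1.** We have $\epsilon<\min_i(\tau_i-\tau_{i-1})$. No difference $\tau_i-\tau_l$ with $1\le i\le m_o$, $0\le l\le m_o+1$ and $l\ne i$ is an integer multiple of $\epsilon$.

The first condition is that of Zhao et al. (2022). The second excludes countably many values of $\epsilon$. It ensures that a window which fits in the subsample when its split is near $k_i$ still fits when its split is moved to $k_i$.

**Theorem 3.1.** *(i) Suppose Assumptions 2.1, 2.2 and 3.1 hold. There are positive constants $c_0,c_1,C_1$, with $c_0<c_1/C_1$, such that if*
$$d\le c_0n\delta^2\quad\text{and}\quad C_1d^2\le K_n\le c_1dn\delta^2,$$
*then $\mathbb P(\widehat m=m_o)\to1$ and $\max_{i\le m_o}|\widehat k_i-k_i|=O_p(r_n)$.*

*(ii) Suppose Assumption 2.3 holds, and $\epsilon\sqrt{j(j+1)}<\tau_1<\epsilon(j+1)<1/2$ for an integer $j\ge1$. If $\gamma>0$ is small enough, the first maximizing split is at least $(j+1)h$ with probability tending to one. Hence SNCP is inconsistent for every choice of $K_n$.*

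Part (i) improves on the fixed-dimensional rate in Theorem 3.2 of Zhao et al. (2022) by the factor $\sqrt d$, without changing the algorithm. Part (ii) shows that, in general, the restriction on $d$ can be relaxed only in its constant.

### 3.3 Application to series of fixed dimension

Assumption 2.1(ii) can be met by construction, which gives the following consequence of Theorem 3.1(i).

**Corollary 3.1.** *Consider a $p$-variate series with fixed mean changes that satisfy Assumption 3.1. Suppose its noise satisfies Assumption 2.1(i) and has a spectral density with eigenvalues bounded away from zero and infinity. Append $d-p$ independent coordinates of standard Gaussian white noise and run SNCP. In each of the following cases $\mathbb P(\widehat m=m_o)\to1$.*

*(i) If $d=\lfloor cn\rfloor$ with $c>0$ small enough and $K_n=C_1d^2$, the localization error is $O_p(1)$.*

*(ii) If $d=\lfloor n/\log n\rfloor$ and $K_n=d^2\sqrt{\log n}$, the localization error is $O_p(\sqrt{\log n})$.*

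The choice in (ii) involves no unknown constants. Appending noise costs much more computation than the CUSUM refinement of Zhao et al. (2022). The point of the corollary is that the SN statistic can attain the optimal rate by itself.

## 4 Conclusion

Dimension acts as a smoothing parameter in the matrix self-normalizer. Coordinates without signal reduce the localization error by the factor $\sqrt d$ until it is optimal, and a constant multiple of that many coordinates can cause inconsistency.

Our results are asymptotic in $d$ and make no claim about small dimensions. The lower bound is proved for $\widehat k$ only. It remains open whether the order $\delta^{-2}$ persists for every $\gamma>\gamma_*$, and whether the results extend to nonlinear functionals.

# Supplementary Material

Section S.1 gives a variational formula for $T_W$. Section S.2 proves the upper bounds, Section S.3 proves the lower bound, and Section S.4 treats the critical dimension.

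Write $\rho=n\delta^2$. Fix $\eta>0$ with $200\eta<\min_i(\tau_i-\tau_{i-1})$. Under Assumption 3.1 we also require $|\tau_i+j\epsilon-\tau_l|>200\eta$ for all integers $j\ne0$, all $1\le i\le m_o$ and all $0\le l\le m_o+1$.

Constants $c,C$ may depend on $\Lambda,\eta,\epsilon$, the $\tau_i$ and the law of $X$, but not on $c_0$. The constant $c_0\le1$ is chosen last. Since $d/n\le c_0\Lambda^2$, we may assume that $d/n$ is small.

## S.1 A variational formula for the SN statistic

For a real function $g$ on $\{1,\dots,n\}$ and a vector sequence $U$, put
$$\int g=\frac1n\sum_tg_t,\qquad\langle f,g\rangle=\int fg,\qquad\|g\|^2=\langle g,g\rangle,\qquad U(g)=\frac1{\sqrt n}\sum_tg_tU_t .$$
A function *on* $W=(s,k,e)$ is one that vanishes outside $(s,e]$. We call $s,k,e$ the *anchors*. Set $g'_t=n(g_{t+1}-g_t)$, except that $g'_t=0$ at the anchors. Define
$$\mathcal E_W(f,g)=\int f'g',\qquad\mathcal E_W(g)=\mathcal E_W(g,g),\qquad\|g\|_W^2=\mathcal E_W(g)+d^2\|g\|^2 .$$
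Thus jumps at the anchors carry no energy. We drop the subscript of $\mathcal E$ when the window is clear.

Let $\mathcal F_W$ consist of the functions on $W$ with integral $1$ over the left side and $-1$ over the right side. Let $\sigma_W\in\mathcal F_W$ be the one that is constant on each side. Call $g\in\mathcal F_W$ *feasible* if $Y(g)=0$. Then
$$T_W=w_WR_W,\qquad w_W=\frac{a^2b^2}{n^3L},\qquad R_W=\min\{\mathcal E_W(g):g\text{ feasible}\}.\tag{S.1}$$
To see this, write $g=\sigma_W+f$. Summation by parts gives $Y(f)=-n^{-1/2}\int f'B$, and $f'$ can be prescribed freely at the non-anchor points of the window. The least energy subject to $Y(f)=-Y(\sigma_W)$ is therefore $Y(\sigma_W)^\top(n^{-2}\sum_tB_tB_t^\top)^{-1}Y(\sigma_W)$, which yields (S.1).

If both sides have at least $\eta n$ points, summing the increments of $g^2$ gives
$$\sup_tg_t^2\le C\|g\|^2+2\|g\|\,\mathcal E(g)^{1/2}\le Cd^{-1}\|g\|_W^2 .\tag{S.2}$$

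We use three kinds of test function.

- A *ramp* takes the values $1,1-1/\ell_0,\dots,1/\ell_0$ on $\ell_0=\lceil n/d\rceil$ consecutive points, in either direction, and vanishes elsewhere. Apart from its unit jump it has energy at most $d$, and its squared $\|\cdot\|$-norm is at most $2/d$.
- For an interval $I$ of at least $\eta n$ points, the *tent* $\kappa_I$ is the triangular function of integral one on the middle third of $I$. Its energy and supremum are at most $C$.
- For $\bar u\in[1/d,\eta]$ and $\ell=\lceil\bar un\rceil$, a *plateau of width $\bar u$ at $k$* equals one on $[k-\ell,k+\ell+1]$, is supported within $5\ell$ of $k$, and has integral zero over both $\{t\le k\}$ and $\{t>k\}$. We take a trapezoid minus two triangles, so that the values are $O(1)$ and the increments are $O(1/\ell)$. Its squared $\|\cdot\|_W$-norm is at most $Cd^2\bar u$.

Expanding fourth moments in cumulants gives, for deterministic $f$ and symmetric $A$,
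$$\mathbb E X_l(f)^4\le C\|f\|^4,\qquad\mathrm{Var}(X_{\cdot l}^\top AX_{\cdot m})\le C\operatorname{tr}A^2,\tag{S.3}$$
where $X_{\cdot l}=(X_{tl})_{t\le n}$. The same bounds hold for centered Gaussian vectors with bounded covariance. We also use the maximal inequality of Móricz (1976): if $\mathbb E|S_j-S_i|^4\le M(j-i)^2$ for all $0\le i<j\le m$, then $\mathbb E\max_j|S_j-S_0|^4\le CMm^2$.

## S.2 Upper bounds for the localization error

Call a deterministic window *regular* if its split is a change-point and the change-points cut it into intervals of at least $100\eta n$ points each. Call $W'$ a *$u$-shift* of $W$, for $0<u\le\eta$, if the split moves by exactly $un$ and the other anchors move by at most $un$. Write $\bar u=\max(u,1/d)$.

### S.2.1 Proof of Theorems 2.1(i) and 3.1(i)

We use the lemmas of Section S.2.2. Only boundedly many regular windows occur below. The lemmas therefore hold for all of them simultaneously, with probability tending to one and with a common $\zeta=O_p(1)$.

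**The local step.** Suppose $W'$ is a $u$-shift of a regular window $W$, and $T_{W'}\ge\max(T_W,cd\rho)$. We claim that
$$un\le C(1+\zeta)r_n .\tag{S.4}$$
By (S.1), $R_{W'}\ge cd\rho$ and $R_W\le(1+Cu)R_{W'}$. Let $\Psi=Cd^2\bar u/u^2$ be as in Lemma S.5 and put $x=R_{W'}/(2\Psi)$. The first bound of that lemma gives $x\le1/2$. The second, divided by $R_{W'}$, gives
$$1\le\frac{1+Cu}{1+x}+C\Big(\bar u+\frac\zeta d\Big).$$
Hence $x\le C(\bar u+\zeta/d)$. Since $x\ge c\rho u^2/(d\bar u)$, we obtain
$$\rho u^2\le C\bar u(d\bar u+\zeta).$$
If $u\le1/d$, this reads $u^2\le C(1+\zeta)/(d\rho)$. If $u>1/d$, it reads $\rho u\le Cdu+C\zeta$, and choosing $Cc_0\le1/2$ gives $u\le C\zeta/\rho\le C\zeta/\sqrt{d\rho}$. As $r_n=n/\sqrt{d\rho}$, (S.4) follows.

**One change-point.** The window $W=(0,k_1,n)$ is regular. By Lemma S.4, $T_W\ge cd\rho$, while every split at distance at least $\eta n$ from $k_1$ gives a value at most $Cd^2$. For small $c_0$, either $\widehat k=k_1$ or $(0,\widehat k,n)$ is a $u$-shift of $W$. Now apply (S.4).

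**SNCP.** Choose $C_1$ and $c_1$ so that the upper bound of Lemma S.4(a) is at most $C_1d^2$ and the lower bound of Lemma S.4(b) exceeds $c_1d\rho$. Suppose the algorithm is called on a subsample whose end points are within $\eta n$ of $k_l$ and $k_{l'}$, where $l<l'$. This is true of the first call.

If $l'=l+1$, every candidate split is at distance at least $h-\eta n\ge\eta n$ from all change-points. The call then stops, by Lemma S.4(a).

If $l'>l+1$, the window $(k_{l+1}-h,k_{l+1},k_{l+1}+h)$ lies in the subsample, so the maximum exceeds $c_1d\rho\ge K_n$. By Lemma S.4(a), the split of the maximizer $W'$ is within $\eta n$ of some $k_i$ with $l<i<l'$. Translate $W'$ to a window $W$ with split $k_i$. The end points of $W$ lie at most $2\eta n$ outside $[k_l,k_{l'}]$. By the choice of $\eta$, they are also more than $100\eta n$ away from each of $k_0,\dots,k_{m_o+1}$. Thus $W$ is regular and lies in the subsample, so $T_{W'}\ge T_W$. The recorded split either equals $k_i$ or satisfies (S.4).

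Both new subsamples have the assumed form. By induction, each change-point is recorded exactly once and nothing else is recorded. ∎

### S.2.2 Lemmas

**Lemma S.1.** *Suppose Assumption 2.1 holds, $d\to\infty$ and $d/n$ is small enough. With probability tending to one, the following hold.*

*(a) Every ramp $\chi$ has $|\xi(\chi)|\le C$. For every window $W$ and every $g$ on $W$,*
$$|\xi(g)|\le Cd^{-1/2}\|g\|_W+C\sup|g| .$$
*The last term can be dropped if both sides have at least $\eta n$ points.*

*(b) For every interval $I$ of at least $\eta n$ points and every $v\in\mathbb R^d$, there is $f$ supported in the interior of $I$ with*
$$\int f=0,\qquad\xi(f)=v,\qquad\|f\|_W^2\le Cd|v|^2$$
*for every window $W$ containing $I$.*

*(c) For a given deterministic window $W$ whose sides have at least $\eta n$ points, every $g$ on $W$ satisfies*
$$\|g\|_W^2\le C\mathcal E_W(g)+Cd|Z(g)|^2 .$$

We call the function in (b) a *corrector* for $v$. If $I$ lies within one segment, it also satisfies $Y(f)=v$.

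*Proof.* Let $\Xi$ be the $n\times d$ noise matrix, and let $0\preceq A\preceq I_n$ be deterministic with $\operatorname{tr}A\le m$, where $m\ge d$. The eigenvalues of $\mathbb E\,\Xi^\top A\Xi$ lie between $\Lambda^{-1}\operatorname{tr}A$ and $\Lambda\operatorname{tr}A$. With probability tending to one,
$$\|\Xi^\top A\Xi-\mathbb E\,\Xi^\top A\Xi\|_{\rm op}\le C\sqrt{md}.\tag{S.5}$$
For the $ZZ$ block, apply Bernstein's inequality for Gaussian quadratic forms on a $1/4$-net of the unit sphere with at most $9^d$ points. For the $XX$ block, use (S.3) and Chebyshev's inequality. The latter also gives $|AX_{\cdot l}|^2\le Cm$. Given $X$, each of the $p$ rows of the $XZ$ block is then a centered Gaussian vector with covariance at most $CmI$, so its norm is at most $C\sqrt{md}$.

(a) Divide the sample into at most $d$ blocks of at most $\ell_0$ points. By Móricz's inequality, the maximum of $|X(1_I)|$ over subintervals $I$ of one block has fourth moment $O(d^{-2})$. Applied coordinatewise, the same inequality shows that the corresponding maximum for $Z$ has bounded mean. That maximum is a supremum of Gaussian variables of variance $O(1/d)$, so it exceeds its mean by one with probability at most $e^{-cd}$. A union bound gives $|\xi(1_I)|\le C$ for all intervals of at most $\ell_0$ points. A ramp, even if truncated at the end of the sample, is an average of such indicators.

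Next let $\mathcal L$ be the operator of the quadratic form $n\sum_{t<n}(f_{t+1}-f_t)^2$ with respect to $\langle\cdot,\cdot\rangle$. Its eigenvalues are $4n^2\sin^2(\pi j/2n)\ge4j^2$ for $0\le j<n$. Hence $A=d^2(\mathcal L+d^2)^{-1}$ has trace at most $Cd$, and (S.5) gives
$$|\xi(f)|^2\le Cd^{-1}\langle f,(\mathcal L+d^2)f\rangle\quad\text{for all }f.$$
Apply this to $g$ after removing its jumps at the anchors with multiples of ramps. This proves the stated bound. The last assertion follows from (S.2).

(b) It suffices to treat a bounded number of fixed intervals of $\lfloor\eta n/2\rfloor$ points. In such an interval place $m=\lceil C_2d\rceil$ separated translates $\phi_i$ of one sampled sine period, with $\int\phi_i=0$, $\|\phi_i\|=1$ and energy $O(d^2)$. Take $A$ to be the projection onto their span. For large $C_2$, (S.5) gives $H=\sum_i\xi(\phi_i)\xi(\phi_i)^\top\succeq dI_d$. The function $f=\sum_i\{\xi(\phi_i)^\top H^{-1}v\}\phi_i$ has $\xi(f)=v$ and $\|f\|^2\le|v|^2/d$, as required.

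(c) Let $F$ be the span of the $\lceil c_2d\rceil$ lowest eigenvectors of $\mathcal E_W$. A net argument on the unit sphere of $F$ shows that $|Z(f)|^2$ differs from its mean by at most $C\sqrt{c_2}\,d$, uniformly on that sphere. For small $c_2$, therefore, $|Z(f)|^2\ge cd\|f\|^2$ on $F$.

Write $g=g_0+g_1$ with $g_0\in F$ and $g_1\perp F$. The remaining eigenvalues are at least $cd^2$, so $\|g_1\|_W^2\le C\mathcal E(g)$. By (a), $|Z(g_1)|^2\le C\mathcal E(g)/d$. Hence $d^2\|g_0\|^2\le Cd|Z(g_0)|^2\le Cd|Z(g)|^2+C\mathcal E(g)$. ∎

For the next lemma, take a deterministic window and divide its sides into deterministic intervals $I_1,\dots,I_q$, called *cells*, of at least $100\eta n$ points each. Let $\mathcal H$ be the space of functions on $W$ with integral zero over every cell, equipped with the inner product $\mathcal E$. Put
$$\mathcal K=\{f\in\mathcal H:Z(f)=0\},\qquad\mathcal Z=\sigma\big(Z(f):f\in\mathcal H\big).$$
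Let $Pv$ be the element of $\mathcal H$ of least energy with $Z(Pv)=v$. It is $\mathcal E$-orthogonal to $\mathcal K$. Define $Gx\in\mathcal K$ by $\mathcal E(Gx,f)=\langle x,f\rangle$ for all $f\in\mathcal K$. Both operators are linear and $\mathcal Z$-measurable, and $G$ is symmetric for $\langle\cdot,\cdot\rangle$.

**Lemma S.2.** *(a) On a $\mathcal Z$-measurable event of probability tending to one,*
$$\|f\|_W\le C\Theta,\qquad\max_t\big(f_t'^2+d^2f_t^2\big)\le Cd\,\Theta^2,$$
*both for all $f=Pv$ with $\Theta=\sqrt d\,|v|$ and for all $f=Gx$ with $\Theta=\|x\|/d$.*

*(b) We have $Z(1_{I_j})=Z_j^\perp+Z_j^\parallel$. Here $Z_j^\perp$ is centered Gaussian, independent of $\mathcal Z$, with covariance at most $\Lambda I$, and $\mathbb E|Z_j^\parallel|^2\le Cd/n$.*

Conditional moment bounds given $\mathcal Z$ are always understood on the event in (a).

*Proof.* (a) The stated inequalities define a $\mathcal Z$-measurable event, so it suffices to derive them from Lemma S.1. For $Pv$, the norm bound follows from parts (b) and (c) of that lemma. For $f=Gx$, part (c) gives $\|f\|_W^2\le C\langle x,f\rangle\le C\|x\|\|f\|_W/d$. The bound on $f_t$ follows from (S.2).

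For $\phi\in\mathcal H$ we have $\phi-PZ(\phi)\in\mathcal K$. Therefore
$$\mathcal E(Pv,\phi)=\mathcal E(Pv,PZ(\phi)),\qquad\mathcal E(Gx,\phi)=\langle x,\phi-PZ(\phi)\rangle.\tag{S.6}$$
In both cases $|\mathcal E(f,\phi)|\le C\Theta\{d\|\phi\|+\sqrt d\,|Z(\phi)|\}$.

For a non-anchor $t$, take a ramp that jumps between $t$ and $t+1$ and stays in the side containing $t$. Subtract $O(1/d)$ multiples of the tents $\kappa_{I_j}$ to obtain $\phi\in\mathcal H$. Then $d\|\phi\|\le C\sqrt d$ and $|Z(\phi)|\le C$, while $|\mathcal E(f,\phi)|\ge|f_t'|-C\sqrt d\,\Theta$. This bounds $f'_t$.

(b) Let $Z_j^\parallel=\mathbb E[Z(1_{I_j})\mid\mathcal Z]$. Only its second moment needs proof. Write $\Gamma(i)=\mathrm{Cov}(Z_i,Z_0)$. Take a unit vector $v$ and $F=(f_l)\in\mathcal H^{d-p}$. Since $\int1_{I_j}F=0$,
$$\mathrm{Cov}\Big(v^\top Z(1_{I_j}),\sum_lZ_l(f_l)\Big)=\sum_i\int\{1_{I_j}(\cdot+i)-1_{I_j}\}\,v^\top\Gamma(i)F .$$
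This is at most $\sum_i\|\Gamma(i)\|_{\rm op}\sqrt{2|i|/n}\,\|F\|\le Cn^{-1/2}\|F\|$. The variance of $\sum_lZ_l(f_l)$ is at least $\|F\|^2/\Lambda$. Hence $\mathrm{Var}(v^\top Z_j^\parallel)\le C/n$. ∎

For $u\ge1/d$, let $\|g\|_{[u]}^2$ be the integral of $g'^2+d^2g^2$ over the points within $10un$ of an anchor.

**Lemma S.3.** *Let $W$ be regular and let $g$ attain $R_W$. There is a nonnegative $\zeta=O_p(1)$ such that, with probability tending to one,*
$$\|g\|_{[u]}^2\le C\rho(du+\zeta)\quad\text{for all }u\in[1/d,1].$$

*Proof.* Take as cells the intervals cut out by the change-points. Since $|Y(\sigma_W)|^2\le C\rho$, adding a corrector to $\sigma_W$ shows that $R_W\le Cd\rho$. As $Z(g)=0$, Lemma S.1(c) gives $\|g\|^2\le C\rho/d$.

Let $\varphi_j$ be $1_{I_j}$ minus a ramp at each end of $I_j$. Then
$$\mathcal E(\varphi_j)\le Cd,\qquad\|\varphi_j\|_{[u]}^2\le Cd^2u,\qquad|Z(\varphi_j-1_{I_j})|\le C.$$
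Choose $\varphi=\sum_j\alpha_j\varphi_j$ so that $g-\varphi\in\mathcal H$. Then $\alpha_j^2\le C\rho/d$.

The functional $\mu(\cdot)$ vanishes on $\mathcal H$. By optimality there is thus $\lambda\in\mathbb R^d$ with $\mathcal E(g,\phi)=\lambda^\top\xi(\phi)$ for all $\phi\in\mathcal H$. Taking $\phi$ to be a corrector for $\lambda$ gives $|\lambda|^2\le CdR_W\le Cd^2\rho$.

Put $x_l=\sqrt n\,X_{\cdot l}$, so that $\langle x_l,\phi\rangle=X_l(\phi)$. Since $g-\varphi+PZ(\varphi)\in\mathcal K$, we can write
$$g=\varphi-PZ(\varphi)+\sum_{l\le p}\lambda_lGx_l+r,$$
where $r\in\mathcal K$ satisfies $\mathcal E(r,\phi)=-\mathcal E(\varphi,\phi)$ for all $\phi\in\mathcal K$. Thus $\|r\|_W^2\le C\mathcal E(\varphi)\le C\rho$. By Lemma S.2,
$$\|g\|_{[u]}^2\le C\rho\Big\{du+\sum_j|Z_j^\parallel|^2+\sum_jd^{-1}\|PZ_j^\perp\|_{[u]}^2+\sum_{l\le p}d^2\|Gx_l\|_{[u]}^2\Big\}.$$

Let $Q(u)$ be one term of the last two sums. Given $\mathcal Z$, it is a nonnegative quadratic form in $Z_j^\perp$ or in $X_{\cdot l}$. The first bound of Lemma S.2(a) shows that its matrix has spectral norm at most $C$. The second bound, integrated over a set of measure $O(u)$, shows that its trace is at most $Cdu$. Its conditional mean and variance are therefore at most $Cdu$. For a large enough constant $C'$ and all $z\ge1$, Chebyshev's inequality gives
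$$\mathbb P\Big(\sup_{i\ge0}\{Q(2^i/d)-C'2^i\}>z\,\Big|\,\mathcal Z\Big)\le\sum_{i\ge0}\frac{C2^i}{(2^i+z)^2}\le\frac Cz .$$
Since $Q$ is nondecreasing and $|Z_j^\parallel|=O_p(1)$, the lemma follows. ∎

**Lemma S.4.** *On the event of Lemma S.1, the following hold.*

*(a) If $L\ge4\eta n$ and the split is at least $\eta n$ from every change-point, then $T_W\le C\{d+d^2\min(a,b)/n\}$.*

*(b) If $W$ is regular and its split is the only change-point it contains, then $T_W\ge cd\rho$.*

*Proof.* (a) Put $v=\min(a,b)/n$ and define $g\in\mathcal F_W$ as follows. On a side with fewer than $\eta n$ points, $g$ is constant. On a longer side, $g=\pm\kappa_I$, where $I$ consists of the $\lceil\eta n\rceil$ points next to the split. Then $\mu(g)=0$, $\|g\|_W^2\le Cd^2/v$ and $\sup|g|\le C/v$.

At least one side is of the second kind. Subtracting a corrector for $\xi(g)$ on its interval $I$ gives $R_W\le C(d^2/v+d/v^2)$. Finally, $w_W\le v^2$.

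(b) A feasible $g$ has $Z(g)=0$ and $|X(g)|^2\ge\rho$. Parts (a) and (c) of Lemma S.1 give $\rho\le C\mathcal E(g)/d$. Also $w_W\ge c$. ∎

**Lemma S.5.** *Let $W$ be regular. With probability tending to one, every $u$-shift $W'$ of $W$ satisfies, with $\Psi=Cd^2\bar u/u^2$,*
$$R_{W'}\le\Psi,\qquad R_{W'}\le\Big(\frac1{R_W}+\frac1{2\Psi}\Big)^{-1}+C\rho(d\bar u+\zeta).$$

*Proof.* We construct two functions that are feasible for $W'$ and then mix them. Use the cells of Lemma S.3, and place all correctors in the middle third of a cell.

First take a plateau of width $\bar u$ at the split of $W$, multiplied by $\pm1/u$ according to the direction of the shift. It lies in both $\mathcal H$ and $\mathcal F_{W'}$. After subtracting a corrector, we obtain $\psi\in\mathcal H$ that is feasible for $W'$ and has energy at most $\Psi$. This proves the first bound.

Next let $g$ attain $R_W$ and put $\ell=\lceil\bar un\rceil$. Let $\chi$ equal one within $\ell+1$ of the anchors of $W$ and decrease linearly to zero over the next $\ell$ points. Since $|\chi'|\le d$, we have $\|\chi g\|_W\le C\|g\|_{[\bar u]}$. Subtract $\sum_j(\int_{I_j}\chi g)\kappa_{I_j}$ from $\chi g$, and then subtract a corrector. Each operation multiplies the bound on $\|\cdot\|_W$ by at most a constant. The result is $f\in\mathcal H$ with
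$$Y(f)=0,\qquad\mathcal E_W(f)\le C\|g\|_{[\bar u]}^2,\qquad f=g\text{ within }\ell+1\text{ of the anchors}.$$
Hence $g-f$ is also feasible for $W'$.

For $\alpha\in[0,1]$, the function $(1-\alpha)(g-f)+\alpha\psi$ is feasible for $W'$. It has no jump at the anchors of $W$, so its $\mathcal E_{W'}$-energy is at most its $\mathcal E_W$-energy. By optimality, $g$ is $\mathcal E_W$-orthogonal to both $f$ and $\psi$. Therefore
$$R_{W'}\le(1-\alpha)^2R_W+2\alpha^2\Psi+2\mathcal E_W(f).$$
Minimize over $\alpha$ and apply Lemma S.3. ∎

## S.3 Proof of Theorem 2.1(ii)

We show that, with positive probability, one fixed split at distance of order $r_n$ from $k_1$ beats every split within $\iota_n$ of $k_1$.

We may assume that the mean of the first coordinate increases by $\delta$. Fix $\beta\in(0,1]$, and put $k'=k_1+\lceil\beta r_n\rceil$ and $u=(k'-k_1)/n$. Since $r_n=\delta^{-2}\sqrt{\rho/d}\to\infty$, we have $u\sim\beta/\sqrt{d\rho}$ and $du\to0$.

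Let $W=(0,k',n)$, with its two sides as cells. Write $\sigma=\sigma_W$, $\omega=1_{(k_1,k']}$, $x=\sqrt n\,X$ and $y=x+\sqrt\rho\,\omega$. The first coordinate of $Y(f)$ is then $Y_1(f)=\langle y,f\rangle$ for $f\in\mathcal H$. By Lemma S.2(b), $Z(\sigma)=Z^\perp+Z^\parallel$, where $Z^\perp$ is independent of $\mathcal Z$ with bounded covariance and $|Z^\parallel|=O_p(1)$. All correctors are placed in the middle third of the left side. Until $\beta$ is chosen, constants do not depend on it.

**Step 1: the minimizer at $k'$.** For $f\in\mathcal K$, Lemma S.1 and (S.2) give $|\langle x,f\rangle|+\sup|f|\le Cd^{-1/2}\mathcal E(f)^{1/2}$. Since $\mathcal E(Gz)=\sup_{f\in\mathcal K}\langle z,f\rangle^2/\mathcal E(f)$, this proves the upper bounds in
$$\mathcal E(Gy)\asymp1/d,\qquad\mathcal E(G\omega)\asymp u^2/d.\tag{S.7}$$
For the lower bounds, test respectively with a corrector for the first unit vector and with a corrected plateau of width $1/d$ at $k'$.

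It follows that $\sup|G\omega|\le Cu/d$. Conversely, $\sup|G\omega|\ge\langle\omega,G\omega\rangle/u\ge cu/d$. Since $\|G\omega\|\le C\mathcal E(G\omega)^{1/2}$, the first inequality of (S.2) yields
$$\|G\omega\|\ge cud^{-3/2}.\tag{S.8}$$

By the definitions of $P$ and $G$, the minimizer in (S.1) is
$$g=\sigma-PZ(\sigma)+\lambda Gy,\qquad\lambda=-\frac{Y_1(\sigma-PZ(\sigma))}{\mathcal E(Gy)}.$$
We have $\|\sigma\|_W+\|PZ(\sigma)\|_W\le Cd$. The noise contribution to $Y_1(\sigma-PZ(\sigma))$ is thus $O(\sqrt d)$. The mean contribution is $-\sqrt\rho\,k_1/k'+O(u\sqrt{\rho d})$. As $d=o(\rho)$, we conclude that $\lambda>0$ and
$$\lambda\asymp d\sqrt\rho,\qquad R_W\asymp d\rho.\tag{S.9}$$

By Lemma S.2(a), given $\mathcal Z$, the variables $(PZ^\perp)_t$ and $(Gx)_t$ have second moments at most $C$ and $Cd^{-3}$. Also $\sup|PZ^\parallel|=O_p(1)$ and $\lambda\sqrt\rho\sup|G\omega|\le C\sqrt{\rho/d}$. Consequently, over any deterministic set of times,
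$$\text{the average of }|\sigma-PZ(\sigma)|\text{ is }O_p(1),\quad\text{and that of }|g|\text{ is }O_p(\sqrt{\rho/d}).\tag{S.10}$$

**Step 2: an event of positive probability.** By (S.10) and the symmetry of $G$,
$$\langle\omega,g\rangle=\lambda\{X(G\omega)+\sqrt\rho\,\mathcal E(G\omega)\}+O_p(u).$$
Given $\mathcal Z$, the variable $X(G\omega)/\|G\omega\|$ is centered, has variance at least $1/\Lambda$, and has bounded fourth moment. By Hölder's inequality its negative part has mean bounded away from zero. The Paley–Zygmund inequality and (S.8) then give $X(G\omega)\le-cud^{-3/2}$ with conditional probability at least some $q_0>0$.

By (S.7), $\sqrt\rho\,\mathcal E(G\omega)\le C\beta ud^{-3/2}$. Now fix $\beta$ small. Using (S.9) and $u=o(1/d)$, we find $c_3>0$ such that
$$\liminf_{n\to\infty}\mathbb P\big(\langle\omega,g\rangle\le-c_3/d\big)\ge q_0.\tag{S.11}$$

**Step 3: moving the jump of $g$.** All bounds in this step are uniform over $|k-k_1|\le\iota_n$. Let $J=g_{k'}-g_{k'+1}$, which is $O_p(\sqrt{\rho/d})$ by (S.10). Put $\omega_k=1_{(k,k']}$, and let $u_k^-$ and $u_k^+$ be its integrals over the first and second segments. Let $\kappa_-$ and $\kappa_+$ be the tents of the two sides. Define
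$$\phi_k=\omega_k-u_k^-\kappa_--u_k^+\kappa_+,\qquad\widetilde g=g-J(\phi_k-f_k),$$
where $f_k$ is a corrector for $\xi(\phi_k)$. Then $\int\widetilde g=0$ and $Y(\widetilde g)=0$. By (S.10) and $\iota_n/n=o(1/\sqrt{d\rho})$,
$$\int_{t\le k}\widetilde g=1-\langle\omega_k,g\rangle+Ju_k^-=1-\langle\omega,g\rangle+o_p(1/d).\tag{S.12}$$

Subtracting $J\omega_k$ removes the jump of $g$ at $k'$, and changes no other increment except the one at $k$. Hence
$$\mathcal E_{(0,k,n)}(\widetilde g)\le\mathcal E_W(g+Jq_k),\qquad q_k=u_k^-\kappa_-+u_k^+\kappa_++f_k .$$
Móricz's inequality, applied coordinatewise, gives $X(\phi_k)=O_p(\sqrt u)$ and $|\xi(\phi_k)|=O_p(\sqrt{du})$. Thus $J^2\mathcal E_W(q_k)=O_p(\rho du)=o_p(\rho)$.

We claim that the cross term satisfies
$$\mathcal E_W(g,q_k)=O_p(d\sqrt{\rho u}).\tag{S.13}$$
The tents contribute $O(u\sqrt{d\rho})$. With $v_k=Z(\phi_k)$, (S.6) gives
$$\mathcal E_W(g,f_k)=\lambda X(\phi_k)-\lambda X(Pv_k)-\lambda\sqrt\rho\,\langle\omega,Pv_k\rangle-\mathcal E_W(PZ(\sigma),Pv_k).$$
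The first term has the claimed order. The other three form a linear functional of $v_k$ with norm at most $Cd\sqrt\rho$. In them we replace $v_k$ by the $\mathcal Z$-measurable vector $\bar v_k=Z(\omega_k-(\int\omega_k)\kappa_-)$. The resulting error has the claimed order, because $|v_k-\bar v_k|\le Cu\sqrt d\le C\sqrt u$.

We have $\bar v_{k'}=0$, $\mathbb E|\bar v_k-\bar v_l|^4\le C(d|k-l|/n)^2$ and $|\bar v_k|=O_p(\sqrt{du})$. For $\mathcal Z$-measurable $v$, Lemma S.2(a) and (S.3) give
$$\mathbb E[X(Pv)^4\mid\mathcal Z]\le Cd^{-2}|v|^4,\qquad\mathbb E[\mathcal E_W(PZ^\perp,Pv)^4\mid\mathcal Z]\le Cd^4|v|^4 .$$
Móricz's inequality now yields $X(P\bar v_k)=O_p(\sqrt u)$ and $\mathcal E_W(PZ^\perp,P\bar v_k)=O_p(d\sqrt{du})$. The two remaining terms satisfy
$$|\mathcal E_W(PZ^\parallel,P\bar v_k)|\le Cd|Z^\parallel||\bar v_k|,\qquad\lambda\sqrt\rho\,|\langle\omega,P\bar v_k\rangle|\le C\sqrt{d\rho}\,|\bar v_k| .$$
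This proves (S.13).

Therefore $J\mathcal E_W(g,q_k)=O_p(\rho\sqrt{du})=o_p(\rho)$. By (S.9), $\mathcal E_{(0,k,n)}(\widetilde g)\le R_W\{1+o_p(1/d)\}$. Dividing $\widetilde g$ by the number in (S.12) makes it feasible for $(0,k,n)$. Also $w_{(0,k,n)}/w_W=1+O(u)=1+o(1/d)$. On the event in (S.11), we conclude that
$$\max_{|k-k_1|\le\iota_n}T_{(0,k,n)}\le T_{(0,k',n)}\{1-2c_3/d+o_p(1/d)\}.$$
So $|\widehat k-k_1|>\iota_n$ on that event, apart from a set of vanishing probability. ∎

## S.4 The critical dimension

### S.4.1 Proof of Theorem 2.2(i)

We use the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2014, equations (16) and (21)). Let a matrix $\Gamma$ and vectors $z,N$ have independent standard normal entries. Let $S_1,S_2$ be compact convex sets, and let $\psi$ be continuous and convex-concave. Put
$$\Phi=\min_{x\in S_1}\max_{y\in S_2}\{y^\top\Gamma x+\psi(x,y)\},\qquad\Phi^*=\min_{x\in S_1}\max_{y\in S_2}\{|x|z^\top y-|y|N^\top x+\psi(x,y)\}.$$
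Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi^*\le t)$ and $\mathbb P(\Phi>t)\le2\mathbb P(\Phi^*\ge t)$ for every $t$.

Take $x=g/\sqrt n$, where $g\in\mathcal F_W$ and $\mathcal E(g)\le r$. Take $S_2$ to be the unit ball and $\psi=y^\top\mu(g)$. Then $\Phi\ge0$, with equality exactly when $R_W\le r$. Likewise $\Phi^*\ge0$, with equality exactly when $R^*\le r$, where
$$R^*=\min\big\{\mathcal E(g):g\in\mathcal F_W,\ \big|\,\|g\|z+\mu(g)\big|\le N(g)\big\}.$$
Letting $t\downarrow0$ shows that each tail probability of $R_W$ is at most twice that of $R^*$.

Put $l=L/n$ and $F(g)=d\|g\|^2+|\mu(g)|^2$. Minimizing over $g=\sigma_W+f$ gives
$$F_W:=\min_{\mathcal F_W}F=\frac{dnL}{ab}+\frac{n\Delta_W^2}{1+S_W/d}\asymp d .$$
Fix a small $\varepsilon>0$. We show that, for large $n$,
$$R^*=\{1+O(\varepsilon)\}\,4dF_W/l^2\tag{S.14}$$
outside an event of probability $O(e^{-c(\varepsilon)d})$, uniformly in $W$. All statements below hold outside such an event. Since there are at most $n^3$ windows and $d/\log n\to\infty$, a union bound and (S.1) then give (1).

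The operator $\mathcal L_W$ of $\mathcal E_W$ has cosine eigenvectors on each side. The eigenvalues on the left side are $4n^2\sin^2(\pi j/2a)$ for $0\le j<a$, and similarly on the right. Write $g=g_0+g_1$, where $g_0$ is the projection onto the eigenvectors with $j\le M$. Then $g_0\in\mathcal F_W$ whenever $g\in\mathcal F_W$.

The $j$th cosine coefficient of a unit step is $O(1/j)$. For a large fixed $M$ we therefore have $|\mu(g_1)|^2\le C\rho\|g_1\|^2/M\le\varepsilon^2d\|g_1\|^2$. This gives
$$F(g)=\{1+O(\varepsilon)\}\{F(g_0)+d\|g_1\|^2\}.$$
Gaussian concentration gives $\big||z|^2/d-1\big|\le\varepsilon$ and $|N(g_0)|\le\varepsilon\sqrt d\,\|g_0\|$. It also bounds the component of $z$ along $\theta_2-\theta_1$ by $\varepsilon\sqrt d$. Consequently, consider the condition
$$N(g_1)\ge0,\qquad N(g_1)^2\ge(1\pm C\varepsilon)\{F(g_0)+d\|g_1\|^2\}.\tag{S.15}$$
With the minus sign it is necessary for the constraint defining $R^*$, and with the plus sign it is sufficient.

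For $\nu\asymp d$, let $Q$ be the restriction of $(\mathcal L_W+\nu^2)^{-1}$ to the eigenvectors with $j>M$. Since $d\to\infty$ and $d/n\to0$, Riemann sums give
$$\operatorname{tr}Q\sim\frac l{2\nu},\qquad\operatorname{tr}Q^2\sim\frac l{4\nu^3},\qquad\operatorname{tr}\mathcal L_WQ^2\sim\frac l{4\nu}.\tag{S.16}$$
Each trace is at least $cd$ times the corresponding spectral norm. The associated quadratic forms in $N$ therefore lie within a factor $1\pm\varepsilon$ of these values.

*Lower bound.* By the Cauchy–Schwarz inequality,
$$N(g_1)^2\le(1+\varepsilon)\frac l{2\nu}\{\mathcal E(g)+\nu^2\|g_1\|^2\}.$$
Combine this with (S.15) and take $\nu=2d(1-C\varepsilon)/\{l(1+\varepsilon)\}$. The terms in $\|g_1\|^2$ cancel. Since $F(g_0)\ge F_W$, we obtain $\mathcal E(g)\ge\{1-O(\varepsilon)\}4dF_W/l^2$.

*Upper bound.* Let $g_0$ be the low-frequency part of the minimizer of $F$. Then $F(g_0)\le(1+C\varepsilon)F_W$ and $\mathcal E(g_0)=O(M^2)$. Take $\nu=2d/l$ and $g_1=tQ(\sqrt nN)$ with $t>0$. By (S.16), up to factors $1+O(\varepsilon)$,
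$$N(g_1)^2=\frac{t^2l^2}{4\nu^2},\qquad d\|g_1\|^2=\frac{t^2l^2}{8\nu^2},\qquad\mathcal E(g_1)=\frac{t^2l}{4\nu}.$$
Choose $t$ so that $t^2l^2/(8\nu^2)=(1+C'\varepsilon)F_W$, with $C'$ large. Then (S.15) holds with the plus sign, and $\mathcal E(g)=\{1+O(\varepsilon)\}4dF_W/l^2$. This proves (S.14). ∎

### S.4.2 Proof of Theorem 2.2(ii)

By time reversal we may assume $\tau_1=\tau\le1/2$. Part (i) shows that $T_{(0,\lfloor nr\rfloor,n)}/(4d^2)$ converges to a continuous function $H(r)$, uniformly on compact subsets of $(0,1)$. Lemma S.4(a) needs no relation between $d$ and $\rho$, and it shows that the maximizer stays away from both ends.

For $r\ge\tau$ we have $\Delta_W\sim\delta\tau/r$ and $S_W/d\to\gamma\tau(r-\tau)/r$. Hence
$$H(r)=r(1-r)+\frac{\gamma\tau^2(1-r)^2}{1+\gamma\tau(r-\tau)/r}=\frac{r^2(1-r)\{1+\gamma\tau(1-\tau)\}}{r+\gamma\tau(r-\tau)}.$$
For $r>\tau$, the difference $H(r)-H(\tau)$ thus has the sign of
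$$r(1-\tau-r)-\gamma\tau^2(1-\tau).$$
For $r<\tau$, reflection gives the sign of $(1-r)(r+\tau-1)-\gamma\tau(1-\tau)^2$, which is negative.

The supremum of $r(1-\tau-r)$ over $r>\tau$ equals $(1-\tau)^2/4$ if $\tau\le1/3$, and $\tau(1-2\tau)$ otherwise. So $\tau$ is the unique maximizer of $H$ when $\gamma>\gamma_*$, and $\max H>H(\tau)$ when $\gamma<\gamma_*$. Both assertions follow from the uniform convergence. ∎

### S.4.3 Proof of Theorem 3.1(ii)

A nested window with split less than $(j+1)h$ has $a\le jh$. If $a=b$, the right side of (1) is at most $1/4+\gamma j\epsilon/8+o_p(1)$. If $a\ne b$, it is at most $1/4-c+\gamma+o_p(1)$, where $c>0$ depends only on $\epsilon$.

For the window $(0,(j+1)h,2(j+1)h)$, the right side of (1) is at least
$$\frac14+\frac{\gamma\tau_1^2}{8(j+1)\epsilon(1+\gamma)}+o_p(1).$$
Since $\tau_1^2>j(j+1)\epsilon^2$, this exceeds both upper bounds when $\gamma>0$ is small. With probability tending to one, SNCP therefore either reports no change or reports a point at distance of order $n$ from $k_1$. ∎
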